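# Discrete Stability and First-Order Convergence of Stochastic Residual Methods for Fully Nonlinear Parabolic Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Long proved $O(h^{1/2})$ error bounds for quadratic stochastic residual methods whose outputs obey an a priori regularity budget, and asked for a grid estimate without that budget. We prove such an estimate for all their sampling diffusions, initial laws and endpoint weights. From arbitrary layers we reconstruct a nearby space–time function whose continuous loss and budget are controlled by the discrete loss. As a consequence, the discrete loss bounds the value, gradient and Hessian errors of all layers exactly when the continuous loss is linearly stable. Under either of two known criteria for linear stability, the discrete residual map has a Lipschitz inverse, uniformly in the time step $h$. For smooth problems, minimizers of the global loss then have grid error $O(h)$ if the initial law has finite Fisher information, and $O(h\sqrt{\log(1/h)})$ for every initial law. Both rates are sharp.

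**Key words.** stochastic residual methods, fully nonlinear parabolic equations, a posteriori estimates, discrete stability, superconvergence

**MSC codes.** 65M12, 65M15, 65M75, 35K55

## 1. Introduction

When a controller acts on the volatility of a diffusion, the value function solves a parabolic equation that is nonlinear in the Hessian, and the optimal feedback is computed from that Hessian. In high dimensions such equations are solved by training neural networks along simulated paths. The training loss can be estimated, but the smoothness of the trained network is usually unknown. One therefore wants the loss alone to certify the solution.

For semilinear equations, certificates for values and gradients come from a posteriori estimates for backward stochastic differential equations [4, 7, 14]. Backward regression schemes also have a convergence theory [8]. These estimates do not concern the Hessian.

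Methods for fully nonlinear equations include monotone probabilistic schemes [6] and several neural algorithms [3, 9, 13]. The closest work is that of Zhao and Long [16], who introduced the quadratic stochastic residual studied here. They compare its loss with the continuous residual loss and apply the stability theory of [10]. This gives value, gradient and Hessian errors of order $h^{1/2}$, provided the output has a uniformly bounded *regularity budget*. The budget involves third spatial derivatives, mixed derivatives and variation between nodes, and training does not enforce it. A grid estimate without the budget is the main open problem stated in [16, Section 6].

We solve this problem and improve the rate. Sections 2 and 3 recall the setting, and the results are as follows.

*(i) Error control without a budget.* Theorem 4.1 shows that layers with bounded grid norm and loss $O(h)$ are automatically within $O(h^{1/2})$ of a function with bounded budget. Theorem 4.2 deduces grid error bounds under all three stability criteria used in [16]. For unrestricted layers, it shows that the discrete estimate is equivalent to the continuous one.

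*(ii) First-order convergence.* Theorem 4.3 is a discrete stability estimate with no additive mesh term. Theorem 4.4 combines it with a cancellation in the consistency error. For smooth problems, this raises the rate of global training from $h^{1/2}$ to $h$, with at most a factor $\sqrt{\log(1/h)}$.

*(iii) Sharpness.* Section 5 computes a global minimizer for a heat equation. The rate $h$ cannot be improved, and the logarithm is necessary for a point start.

The proofs use several established ideas. Reconstruction is a standard device in a posteriori analysis [11], and obtaining regularity from compatible local polynomials goes back to Whitney and Campanato [5, 15]. From [16] we take the use of forward time shifts with Aronson's lower bound, and the lifting of terminal data by a linear equation. Gaining half an order by Malliavin integration by parts is in the spirit of [2].

## 2. Problem setting and continuous stability

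Write $J^2v=(v,Dv,D^2v)$. For a jet $j=(z,p,\Gamma)$, set $|j|=|z|+|p|+|\Gamma|$, with the Frobenius norm on matrices. The problem is
$$
\mathcal R(u^\star):=\partial_tu^\star+\mathscr H(t,x,J^2u^\star)=0\quad\text{on }(0,T)\times\mathbb R^d,\qquad u^\star(T)=g. \tag{2.1}
$$
Samples come from $dX_t=b(t,X_t)\,dt+\sigma(t,X_t)\,dW_t$, where $\sigma=a^{1/2}$ and the initial law $\mu_0$ is arbitrary. Let $\mu_t$ be the law of $X_t$, let $\nu=dt\,\mu_t(dx)$, and let $\mathcal G=\partial_t+b\cdot D+\frac12a:D^2$. With $\|\cdot\|_\nu$ the $L^2(\nu)$ norm, define the space $\mathbb X_\nu$ and the energy $E$ by
$$
\|v\|_{\mathbb X_\nu}^2=\|v\|_\nu^2+\|v_t\|_\nu^2+\|Dv\|_\nu^2+\|D^2v\|_\nu^2,\qquad E(v)=\|v\|_{\mathbb X_\nu}+\|Dv\|_{\mathbb X_\nu}.
$$

**Assumption 2.1.** The coefficients $a,b$ are bounded and Lipschitz for the distance $|x-y|+|t-s|^{1/2}$, and $a$ is symmetric and uniformly elliptic. Moreover, $\mathscr H(\cdot,\cdot,0)\in L^2(\nu)$ and
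$$
|\mathscr H(t,x,j)-\mathscr H(s,y,j')|\le L_{\mathscr H}\big[|j-j'|+(1+|j|+|j'|)(|x-y|+|t-s|^{1/2})\big].
$$
Problem (2.1) has a solution with $E(u^\star)<\infty$.

This is [16, Assumption 2.1] together with finite solution energy, which is assumed in [16, Theorem 4.4] and verified under PDE conditions in [16, Theorem 4.10]. We extend $a,b,\mathscr H$ to $t>T$ by their values at $T$.

Fix $\lambda_T>0$. The continuous loss
$$
\mathcal L(v)=T^{-1}\|\mathcal R(v)\|_\nu^2+\lambda_T\|v(T)-g\|_{H^1(\mu_T)}^2
$$
is continuous on $\mathbb X_\nu$ by the trace theorem [10, Theorem 3.6]. Stability on a class $\mathcal V\ni u^\star$ means
$$
\|v-u^\star\|_{\mathbb X_\nu}^2\le C_{\rm stab}\,\mathcal L(v)^\vartheta,\qquad v\in\mathcal V. \tag{2.2}
$$

Let $A,q$ be bounded, symmetric, uniformly elliptic and uniformly continuous matrix fields. Put $P_A=-\partial_t-A:D^2$ and $\|f\|_{\kappa,\nu}=\|e^{-\kappa(T-t)}f\|_\nu$. For $w\in\mathbb X_\nu$ with $w(T)=0$, let $C_0(\kappa),C_1(\kappa),C_2(\kappa)$ be the best constants bounding the $\|\cdot\|_{\kappa,\nu}$ norms of $w$, $Dw$ and $q^{1/2}D^2w\,q^{1/2}$ by $\|P_Aw\|_{\kappa,\nu}$. Set $K_A=\lim_{\kappa\to\infty}C_2(\kappa)$.

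If $K_A<\infty$, then $C_0(\kappa),C_1(\kappa)\to0$ [10, Proposition 3.7]. By [10, Corollary 4.8], $K_A<\infty$ whenever
$$
A\preceq\chi a\quad\text{outside }\mathcal K, \tag{2.3}
$$
where $\chi<1$ and $\mathcal K$ is empty or of the form $[\tau,T]\times\overline B(0,r)$ with $\tau>0$.

We use three criteria from [10, Proposition 5.1 and Theorems 5.4, 5.6], as formulated in [16, Section 2.2].

*(i) Small Hessian perturbations.* Suppose that $K_A<\infty$, $L_2K_A<1$ and
$$
|\mathscr H(t,x,j)-\mathscr H(t,x,j')-A:(\Gamma-\Gamma')|\le\mathsf N(t,x,j-j'), \tag{2.4}
$$
where $\mathsf N(t,x,j)=L_0|z|+L_1|p|+L_2|q^{1/2}\Gamma q^{1/2}|$. Then (2.2) holds on $\mathbb X_\nu$ with $\vartheta=1$.

*(ii) Strict gap.* Let $\mathcal V$ be convex and bounded in $C_b^{1+\gamma/2,2+\gamma}$, $0<\gamma<1$, whose norm we denote by $\|\cdot\|_\gamma$. On a neighborhood of a closed ball containing all jets of $\mathcal V$, let $\mathscr H$ be $C^1$ in $j$, with $\mathscr H_\Gamma$ uniformly elliptic and uniformly continuous in $(t,x,j)$. Suppose that all fields $\mathscr H_\Gamma(\cdot,\cdot,J^2v)$, $v\in\mathcal V$, satisfy (2.3) with the same $\mathcal K$ and $\chi<1$. Then (2.2) holds with $\vartheta=1$. (In [16], uniform continuity is required only on the ball itself.)

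*(iii) No gap.* If (ii) holds with an arbitrary $\chi>0$, then (2.2) holds for every $0<\vartheta<\min\{1,1/\chi\}$.

## 3. Stochastic residual methods

### 3.1. Residuals and losses

Let $h=T/N\le1$ with $N\ge2$. Set $t_i=ih$, $I_i=(t_i,t_{i+1})$, $X_i=X_{t_i}$ and $\Delta X_i=X_{i+1}-X_i$. For a sequence of spatial functions, put
$$
\|f\|_h^2=h\sum_{i<N}\mathbb E|f_i(X_i)|^2 .
$$
In discrete quantities, a space–time function stands for its restrictions to the nodes.

Layers $V=(V_0,\dots,V_N)$ are *admissible* if $V_i\in C^2(\mathbb R^d)$ and $J^2V_i\in L^2(\mu_{t_i})$. No bound is imposed, and different layers need not be related. Write $\mathscr H_i[V]=\mathscr H(t_i,\cdot,J^2V_i)$ and fix $\varpi\in[0,1]$. The quadratic residual of [16] is
$$
\begin{aligned}
Z_i(V)={}&V_{i+1}(X_{i+1})-V_i(X_i)-DV_i(X_i)\cdot\Delta X_i-\tfrac12D^2V_i(X_i):\Delta X_i^{\otimes2}\\
&+h(1-\varpi)\mathscr H_i[V](X_i)+h\varpi\,\mathscr H_{i+1}[V](X_{i+1}).
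\end{aligned}
$$
The loss is
$$
\mathcal L_h(V)=\frac1{Th}\sum_{i<N}\mathbb E|Z_i(V)|^2+\mathcal T_h(V_N-g),
$$
$$
\mathcal T_h(\tau)=\lambda_T\big(\|\tau\|_{H^1(\mu_T)}^2+\varpi h\|D^2\tau\|_{L^2(\mu_T)}^2\big).
$$
The terminal Hessian term is the only change from [16]. It vanishes if $\varpi=0$ or $V_N=g$, and it is constant when $V_N$ is prescribed. For outputs with bounded budget it is $O(h)$.

Global training (G) minimizes $\mathcal L_h$ over all layers together. Backward regression (BR) minimizes $\mathbb E|Z_i|^2$ over $V_i$ with $V_{i+1}$ frozen. In both cases, $\mathcal L_h$ can be estimated by sampling.

### 3.2. The budget and known estimates

Define
$$
\omega_h(f)=\sum_{i<N}\int_{I_i}\mathbb E\big[|f(t,X_t)-f(t_i,X_i)|^2+|f(t,X_t)-f(t_{i+1},X_{i+1})|^2\big]dt .
$$
Let $A_h(v)=\sum_{i<N}\inf_c\int_{I_i}\mathbb E|\mathcal R(v)(t,X_t)-c|^2dt$, where $c$ ranges over random variables measurable at time $t_i$. In particular, $A_h(v)\le\|\mathcal R(v)\|_\nu^2$. The budget is
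$$
\mathfrak E_h(v)^2=E(v)^2+h^{-1}\big[\omega_h(D^2v)+A_h(v)\big].
$$
Theorem 4.2 of [16] states that $|\mathcal L_h(v)^{1/2}-\mathcal L(v)^{1/2}|\le C_M\sqrt h$ if $J^2v$ is continuous and $\mathfrak E_h(v)\le M$. If such outputs converge to $u^\star$ in $\mathbb X_\nu$, then $E(u^\star)\le M$ by lower semicontinuity. Thus our assumption of finite solution energy holds whenever that theorem yields convergence.

We use four known facts.

**(F1)** For each $R\ge1$, the transition density of $X$ from $(s,x)$ to $(s+r,y)$ is at least $c_Rh^{-d/2}$ when $h\le r\le4h$ and $|x-y|\le2R\sqrt h$ [1, Theorems 7 and 10].

**(F2)** If $E(v)<\infty$, then $v$ is a limit in $E$ of functions in $C_c^\infty(\mathbb R^{d+1})$, and $\|v(s)\|_{H^2(\mu_s)}\le C_sE(v)$ for $0<s\le T$ [16, Lemma B.1 and (4.21)]. Hence Itô's formula holds for $v$ and $Dv$ at positive times. The smoothing in that lemma treats each weak derivative separately, so it also gives density of $C_c^\infty(\mathbb R^{d+1})$ in $\mathbb X_\nu$.

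**(F3)** For $\tau\in H^2(\mu_T)$, the solution of $P_{a/2}\phi=0$, $\phi(T)=\tau$, has finite energy and satisfies
$$
\|\phi\|_{\mathbb X_\nu}\le C\|\tau\|_{H^1(\mu_T)},\qquad P_{a/2}D_k\phi=\tfrac12(D_ka):D^2\phi .
$$
See [16, (4.20) and the proof of Theorem 4.4].

**(F4)** For small $h$ there is a smooth $v^h$ with admissible layers such that
$$
\mathcal L(v^h)+\mathcal L_h(v^h)+\omega_h(J^2v^h)\le Ch,\qquad E(v^h)+\|J^2v^h\|_h\le C .
$$
This is [16, Theorem 4.4 and Lemma 4.6], with (F2) for the terminal Hessian term.

## 4. Population error analysis

Assumption 2.1 is in force, and all statements concern $h\le h_0$. The constants $C$ and $h_0$ may depend on the problem (including $d$), the sampling law and the class $\mathcal V$. They do not depend on $h$ or on the layers.

### 4.1. Main results

*Output bounds.* The first result requires no stability assumption.

**Theorem 4.1 (Reconstruction).** For all admissible layers $V$ there is $\tilde v\in\mathbb X_\nu$, with $J^2\tilde v$ continuous, such that
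$$
\|J^2(V-\tilde v)\|_h^2+\omega_h(J^2\tilde v)+\mathcal L(\tilde v)+h\,\mathfrak E_h(\tilde v)^2\le C\big[\mathcal L_h(V)+h(1+\|J^2V\|_h^2)\big]. \tag{4.1}
$$

We measure the error of the layers themselves by
$$
\operatorname{Err}_h(V)^2=\sum_{i<N}\int_{I_i}\mathbb E|J^2V_i(X_i)-J^2u^\star(t,X_t)|^2dt .
$$
By [16, Lemma 4.9], the nodal error $h\sum_{0<i<N}\mathbb E|J^2(V_i-u^\star(t_i))(X_i)|^2$ is at most $2\operatorname{Err}_h(V)^2+Ch$.

**Theorem 4.2 (G and BR output bound without a budget).**

(a) Estimate (2.2) holds on $\mathbb X_\nu$ with $\vartheta=1$ if and only if there is $C$ such that, for all small $h$ and all admissible layers,
$$
\operatorname{Err}_h(V)^2\le C\,[\mathcal L_h(V)+h]. \tag{4.2}
$$
In particular, criterion (i) implies (4.2).

(b) Under criterion (ii) or (iii), every $v\in\mathcal V$ satisfies $\operatorname{Err}_h(v)^2\le C[\mathcal L_h(v)+h]^\vartheta$, with the same exponents as in Section 2.

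The theorem does not depend on how the layers were trained. For BR it uses the sum of the local losses, whereas [16, Theorem 4.3] uses their excess over the local infima. The proof of that theorem shows that, under the budget, the two normalized sums differ by $O(h)$.

*Stability and convergence rate.* Define the residual distance
$$
\rho_h(V,V')^2=\frac1{Th}\sum_{i<N}\mathbb E|Z_i(V)-Z_i(V')|^2+\mathcal T_h(V_N-V'_N).
$$
In the next two theorems, $\mathcal C$ is the set of all admissible layers under criterion (i), and the set of layers of members of $\mathcal V$ under criterion (ii).

**Theorem 4.3 (Discrete stability).** Under criterion (i) or (ii), all $V,V'\in\mathcal C$ satisfy
$$
\|J^2(V-V')\|_h^2+\max_{i\le N}\mathbb E|(V_i-V_i')(X_i)|^2\le C\rho_h(V,V')^2. \tag{4.3}
$$

Let $\mathcal I(\mu)\in[0,\infty]$ be the least constant such that
$$
\Big|\int\partial_k\varphi\,d\mu\Big|^2\le\mathcal I(\mu)\int\varphi^2d\mu,\qquad\varphi\in C_c^1,\quad 1\le k\le d .
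$$
It is finite exactly when $\mu$ has finite Fisher information. Set $\ell_h=1$ if $\mathcal I(\mu_0)<\infty$, and $\ell_h=\log N$ otherwise.

**Theorem 4.4 (First-order G bound).** Assume criterion (i) or (ii), and suppose that

- $a$ and $b$ have bounded spatial derivatives of every order;
- $D^3u^\star,D^4u^\star,Du_t^\star,D^2u_t^\star,u^\star_{tt}$ are continuous and bounded, and $J^2u^\star(0)\in L^2(\mu_0)$.

Then every $V\in\mathcal C$ satisfies
$$
\|J^2(V-u^\star)\|_h^2+\max_{i\le N}\mathbb E|V_i(X_i)-u^\star(t_i,X_i)|^2\le C\big[(\mathcal L_h(V)-\mathcal L_h(u^\star))_++h^2\ell_h\big]. \tag{4.4}
$$
In particular, if $\mathcal L_h(V)\le\inf_{\mathcal C}\mathcal L_h+O(h^2)$, the value, gradient and Hessian errors on the grid are $O(h\sqrt{\ell_h})$.

Under (i), the same conclusion holds with the infimum taken over tanh networks with two hidden layers and unrestricted width. Indeed, for fixed $h$ these networks approximate the nodal jets of $u^\star$ arbitrarily well [16, Lemma B.1 and the proof of Theorem 4.4]. The $h^{1/2}$ lower bound in [16, Remark 4.8] does not conflict with (4.4), since its error function vanishes at every node.

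### 4.2. Reconstruction from local polynomials

A small residual says that the next layer is locally close to a quadratic polynomial. We first turn this observation into estimates that do not involve the PDE.

A *field* is a sequence of Borel jets $F_j=(U_j,p_j,\Gamma_j)$ and scalar functions $\Theta_j$, all in $L^2(\mu_{t_j})$, for $0\le j\le N+4$. Define
$$
Q_j^y(y')=U_j(y)-h\Theta_j(y)+p_j(y)\cdot(y'-y)+\tfrac12\Gamma_j(y):(y'-y)^{\otimes2},
$$
$$
z_j(y,y')=U_{j+1}(y')-Q_j^y(y'),
$$
$$
\mathcal D^2=\sum_{j\le N+3}\Big(h^{-1}\mathbb E|z_j(X_j,X_{j+1})|^2+h^2\,\mathbb E\big[|F_j(X_j)|^2+|\Theta_j(X_j)|^2\big]\Big).
$$
If $\Theta_j=\mathscr H_j[V]$ and $F_j=J^2V_j+(\varpi h\Theta_j,0,0)$, then $z_j(X_j,X_{j+1})=Z_j(V)$.

Fix a radial probability density $\psi\in C_c^\infty(B(0,1))$. Put $\psi_h=h^{-d/2}\psi(\cdot/\sqrt h)$ and $\bar U_j=\psi_h*U_j$. For $t=t_i+sh$, with $i<N$ and $0\le s\le1$, the *reconstruction* is
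$$
w(t)=\tfrac12(1-s)^2\bar U_{i+3}+(\tfrac12+s-s^2)\bar U_{i+4}+\tfrac12s^2\bar U_{i+5}. \tag{4.5}
$$
It is smooth in space and is a $C^1$ quadratic spline in time, with
$$
hw_t=(1-s)(\bar U_{i+4}-\bar U_{i+3})+s(\bar U_{i+5}-\bar U_{i+4}). \tag{4.6}
$$
For a sequence $f$, write $\mathsf Mf(t,x)=(1-s)\,\psi_h*f_{i+3}(x)+s\,\psi_h*f_{i+4}(x)$.

Fix $R\ge1$. In the local estimates, only constants written $C_R$ depend on $R$. At a point $(t,x)$, let $B=B(x,R\sqrt h)$. Let $\langle f\rangle$ denote the root mean square of $f$ over $B$, or over $B\times B$ for a function of two points. Set
$$
\begin{array}{lll}
\mathcal J=\{i+3,i+4\},&\zeta=h^{-1}\langle z_{i+2}\rangle,&\text{if }t\in I_i,\\[2pt]
\mathcal J=\{i+1,\dots,i+4\},&\zeta=h^{-1}\langle z_i(x,\cdot)\rangle+h|\Theta_i(x)|,&\text{if }t=t_i,
\end{array}
$$
and define
$$
\Xi(t,x)=\zeta+\sum_{j\in\mathcal J}\big(h^{-1}\langle z_j\rangle+\sqrt h\,\langle F_j\rangle+\sqrt h\,\langle\Theta_j\rangle\big),\qquad
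\Omega(t,x)=\sum_{j\in\mathcal J}\inf_{c\in\mathbb R}\langle\Theta_j-c\rangle .
$$
Note that $\sqrt h\,\Omega\le\Xi$.

If $h\le t_j-t\le4h$, then (F1) and the Markov property give
$$
\langle f\rangle^2\le C_R\,\mathbb E\big[|f(X_j,X_{j+1})|^2\,\big|\,X_t=x\big], \tag{4.7}
$$
and likewise for functions of $X_j$ alone. The forward shift in (4.5) ensures that this applies to every average in $\Xi$. Integration and summation yield
$$
\|\Xi\|_\nu+\|\Xi\|_h\le C_R\mathcal D. \tag{4.8}
$$

**Lemma 4.5.** At every $(t,x)\in[0,T)\times\mathbb R^d$ there are constant jets $c_j$, $j\in\mathcal J$, such that
$$
\langle F_j-c_j\rangle\le C_R\Xi,\qquad |c_j-J^2w(t,x)|\le C_R\Xi+CR^{-2}\Omega. \tag{4.9}
$$
Moreover,
$$
|F_i(x)-J^2w(t_i,x)|\le C_R\Xi+CR^{-2}\Omega\qquad\text{if }t=t_i, \tag{4.10}
$$
$$
|w_t+\mathsf M\Theta|\le C_R\Xi\qquad\text{if }t\in I_i, \tag{4.11}
$$
and
$$
hE(w)^2+\omega_h(J^2w)\le C_R\|\Xi+\Omega\|_\nu^2<\infty. \tag{4.12}
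$$

*Proof.* By scaling, every polynomial $Q$ of degree at most two satisfies
$$
\sup_B|D^lQ|\le C(R\sqrt h)^{-l}\langle Q\rangle,\qquad l=0,1,2. \tag{4.13}
$$
Let $\Pi_j$ be the $L^2(B)$ projection of $U_j$ onto these polynomials.

*Spatial comparison.* For $y\in B$, orthogonality gives
$$
\langle U_{j+1}-\Pi_{j+1}\rangle^2+\langle\Pi_{j+1}-Q_j^y\rangle^2=\langle z_j(y,\cdot)\rangle^2 .
$$
Using $\zeta$ for the smallest index, we obtain
$$
\langle U_j-\Pi_j\rangle\le h\Xi,\qquad j\in\mathcal J\cup\{i+5\}. \tag{4.14}
$$
Apply (4.13) to $\Pi_{j+1}-Q_j^y$ and evaluate at $y$. This gives
$$
\begin{aligned}
|U_j(y)-h\Theta_j(y)-\Pi_{j+1}(y)|&\le C\langle z_j(y,\cdot)\rangle,\\
|F_j(y)-J^2\Pi_{j+1}(y)|&\le Ch^{-1}\langle z_j(y,\cdot)\rangle+h|\Theta_j(y)|.
\end{aligned} \tag{4.15}
$$
For $j\in\mathcal J$, averaging over $y$ gives $\langle F_j-J^2\Pi_{j+1}\rangle\le C\Xi$. By (4.13), it follows that $\sqrt h\sup_B|J^2\Pi_{j+1}|\le C\Xi$. Since $D^3\Pi_{j+1}=0$, the jet $J^2\Pi_{j+1}$ varies by at most $C_R\Xi$ on $B$. The first bound in (4.9) follows with $c_j=J^2\Pi_{j+1}(x)$.

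*Comparison of consecutive polynomials.* For $j\in\mathcal J$, (4.14) and (4.15) imply
$$
\langle\Pi_{j+1}-\Pi_j+h\Theta_j\rangle+\langle U_{j+1}-U_j+h\Theta_j\rangle\le Ch\Xi. \tag{4.16}
$$
By (4.13), the value and gradient of $\Pi_{j+1}-\Pi_j$ are bounded on $B$ by $C\sqrt h(\Xi+\langle\Theta_j\rangle)\le C\Xi$. Its Hessian does not change when a constant $hc$ is added, so it is bounded by $CR^{-2}(\Xi+\langle\Theta_j-c\rangle)$ for every $c$. Hence
$$
\sup_B|J^2(\Pi_{j+1}-\Pi_j)|\le C\Xi+CR^{-2}\Omega. \tag{4.17}
$$
In particular, $\sqrt h\sup_B|J^2\Pi_j|\le C\Xi$ for all $j\in\mathcal J\cup\{i+5\}$.

*Mollification.* We have $|D^l\psi_h*f(x)|\le C_Rh^{-l/2}\langle f\rangle$ for $l\le4$, and $\psi_h*\Pi_j=\Pi_j+c_\psi h\Delta\Pi_j$. With (4.14), these give
$$
|J^2(\bar U_j-\Pi_j)(x)|+\sqrt h\,|D^3\bar U_j(x)|+h|D^4\bar U_j(x)|\le C_R\Xi .
$$
The weights in (4.5) are nonnegative and sum to one, so (4.17) proves the second bound in (4.9). For (4.10), use also (4.15) with $j=i$ and $y=x$. Equations (4.6) and (4.16) prove (4.11).

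Derivatives of $\psi_h$ annihilate constants, so (4.6) and (4.16) also give $\sqrt h|Dw_t|+h|D^2w_t|\le C_R(\Xi+\Omega)$. Altogether, on each $I_i$,
$$
\sqrt h\,\big(|J^2w|+|D^3w|+|w_t|+|Dw_t|\big)+h\big(|D^4w|+|D^2w_t|\big)\le C_R(\Xi+\Omega).
$$
This bounds $hE(w)^2$. The function $f=J^2w$ is smooth on each closed cell. Itô's formula gives $\omega_h(f)\le C(h\|Df\|_\nu^2+h^2\|\mathcal Gf\|_\nu^2)$, which completes (4.12). ∎

**Lemma 4.6.** Take $R=1$. Let $\Phi$ be Borel, with $\Phi(t,x,\cdot)$ Lipschitz with constant $L_{\mathscr H}$, and set $\varepsilon(t,x)=\sum_{j\in\mathcal J}\langle\Theta_j-\Phi(t,x,F_j)\rangle$. Then
$$
\|w_t+\Phi(\cdot,\cdot,J^2w)\|_\nu^2+\|F-J^2w\|_h^2+hE(w)^2+\omega_h(J^2w)\le C\big(\mathcal D^2+\|\varepsilon\|_\nu^2+\|\varepsilon\|_h^2\big).
$$

*Proof.* Choose $c=\Phi(t,x,c_j)$ in the definition of $\Omega$. The first bound in (4.9) gives $\Omega\le C(\Xi+\varepsilon)$. The second then gives
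$$
\langle\Theta_j-\Phi(t,x,J^2w(t,x))\rangle\le C(\Xi+\varepsilon).
$$
Now apply (4.10)–(4.12) and (4.8). ∎

### 4.3. The output bounds

The reconstruction uses data beyond time $T$. For a difference of layers, we remove its terminal value and extend by zero.

**Lemma 4.7.** Let $V,V'$ be admissible and let $e=V-V'$. There is a field, vanishing for $j\ge N$, such that
$$
\Theta_j=\mathscr H_j[V]-\mathscr H_j[V'],\qquad F_j=J^2e_j+f_j\qquad(j<N),
$$
and
$$
\mathcal D+\|f\|_h\le C\big[\rho_h(V,V')+\sqrt h\,\|J^2e\|_h\big]. \tag{4.18}
$$
Its reconstruction satisfies $w(T)=0$.

*Proof.* Take the solution in (F3) with $\tau=e_N$. Multiply it by a fixed smooth function of time that vanishes on $[0,T/2]$ and equals one at $T$, and call the product $\phi$. By (F3),
$$
\|\phi\|_{\mathbb X_\nu}+\|\mathcal GD\phi\|_\nu\le C\|e_N\|_{H^1(\mu_T)}.
$$
Itô's formula from time $T/2$ bounds $\sup_t\|\phi(t)\|_{H^1(\mu_t)}$ in the same way. Put
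$$
f_j=(\varpi h\Theta_j-\phi(t_j),-D\phi(t_j),0)\quad(j<N),\qquad f_j=0\quad(j\ge N).
$$
Since $|\Theta_j|\le L_{\mathscr H}|J^2e_j|$, the bound for $\|f\|_h$ follows. So does the bound for the terms of $\mathcal D$ containing $F_j$ and $\Theta_j$.

For $j\ge N$ we have $z_j=0$. For $j<N$,
$$
z_j(X_j,X_{j+1})=Z_j(V)-Z_j(V')-r_j-\mathbf 1_{\{j=N-1\}}\,\varpi h\,(\mathscr H_N[V]-\mathscr H_N[V'])(X_N),
$$
where
$$
\begin{aligned}
r_j&=\phi(t_{j+1},X_{j+1})-\phi(t_j,X_j)-D\phi(t_j,X_j)\cdot\Delta X_j\\
&=-\int_{I_j}P_{a/2}\phi(s,X_s)\,ds+\int_{I_j}\big[D\phi(s,X_s)-D\phi(t_j,X_j)\big]\cdot dX_s .
\end{aligned}
$$
Itô's formula for $D\phi$ gives
$$
\mathbb E|r_j|^2\le Ch\int_{I_j}\mathbb E\big[|\phi_t|^2+|D^2\phi|^2+|\mathcal GD\phi|^2\big](s,X_s)\,ds .
$$
Thus $h^{-1}\sum_j\mathbb E|r_j|^2\le C\mathcal T_h(e_N)$. The term with the indicator contributes at most $C\varpi^2h\|e_N\|_{H^2(\mu_T)}^2\le C\mathcal T_h(e_N)$ to $\mathcal D^2$. This proves (4.18). Finally, (4.5) gives $w(T)=0$. ∎

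*Proof of Theorem 4.1.* Let $\Delta^2$ be the bracket on the right of (4.1). Apply Lemma 4.7 with $V'$ the layers of $v^h$ from (F4). Since $\rho_h(V,V')^2\le2\mathcal L_h(V)+2\mathcal L_h(V')$, we have $\mathcal D+\|f\|_h\le C\Delta$. In Lemma 4.6, take
$$
\Phi(t,x,F)=\mathscr H(t,x,J^2v^h(t,x)+F)-\mathscr H(t,x,J^2v^h(t,x)).
$$
Indices $j\ge N$ contribute nothing to $\varepsilon$. For $j\in\mathcal J$ with $j<N$, and $y\in B$, Assumption 2.1 gives
$$
\begin{aligned}
|\Theta_j(y)-\Phi(t,x,F_j(y))|\le C\big[&|f_j(y)|+|J^2v^h(t_j,y)-J^2v^h(t,x)|\\
&+\sqrt h\,(1+|J^2v^h(t,x)|+|F_j(y)|)\big].
\end{aligned}
$$
Apply (4.7). The resulting increments of $J^2v^h$ along $X$ span at most four cells, so their total squared contribution is at most $C\omega_h(J^2v^h)$. Therefore $\|\varepsilon\|_\nu+\|\varepsilon\|_h\le C\Delta$.

Set $\tilde v=v^h+w$. Then $\tilde v(T)=v^h(T)$ and
$$
\mathcal R(\tilde v)=\mathcal R(v^h)+w_t+\Phi(\cdot,\cdot,J^2w),\qquad J^2(V_i-\tilde v(t_i))=F_i-J^2w(t_i)-f_i\quad(i<N).
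$$
Lemma 4.6, (F4) and $A_h(\tilde v)\le\|\mathcal R(\tilde v)\|_\nu^2$ prove (4.1). ∎

*Proof of Theorem 4.2.* (a) Assume (2.2) on $\mathbb X_\nu$ with $\vartheta=1$. Theorem 4.1 gives
$$
\begin{aligned}
\operatorname{Err}_h(V)^2&\le C\big[\|J^2(V-\tilde v)\|_h^2+\omega_h(J^2\tilde v)+\|\tilde v-u^\star\|_{\mathbb X_\nu}^2\big]\\
&\le C\big[\mathcal L_h(V)+h+h\|J^2V\|_h^2\big].
\end{aligned}
$$
Since $\|J^2V\|_h\le\operatorname{Err}_h(V)+\|J^2u^\star\|_\nu<\infty$, absorption proves (4.2) for small $h$.

Conversely, assume (4.2) and take $v\in C_c^\infty(\mathbb R^{d+1})$. Taylor expansion gives $\mathcal L_h(v)\to\mathcal L(v)$; see [16, proof of Proposition 3.1]. Letting $h\to0$ yields $\|J^2(v-u^\star)\|_\nu^2\le C\mathcal L(v)$. Also,
$$
|(v-u^\star)_t|\le|\mathcal R(v)|+L_{\mathscr H}|J^2(v-u^\star)|.
$$
This proves (2.2) for such $v$, and the density in (F2) extends it to $\mathbb X_\nu$.

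(b) Extend $v\in\mathcal V$ by $v(T+s)=3v(T-s)-2v(T-2s)$, which preserves the Hölder bound up to a constant. The function $\Theta=\mathscr H(\cdot,\cdot,J^2v)$ is bounded, because $\mathscr H(\cdot,\cdot,J^2u^\star)=-u_t^\star$ is bounded. By Assumption 2.1, it is bounded in $C_b^{\gamma/2,\gamma}$.

Use the field $\Theta_j=\Theta(t_j)$, $F_j=J^2v(t_j)+(\varpi h\Theta_j,0,0)$. Then $|z_j(y,y')|\le C(h+|y'-y|^2)$. Consequently $\Delta^2:=\mathcal L_h(v)+h$ is bounded on $\mathcal V$, and the four indices $j\ge N$ contribute $O(h)$ to $\mathcal D^2$. Thus $\mathcal D\le C\Delta$. With $\Phi=\mathscr H$ we have $\varepsilon\le C\sqrt h$. Lemmas 4.6 and A.1 give
$$
\|J^2(v-w)\|_h^2+\omega_h(J^2w)+\mathcal L(w)\le C\Delta^2 .
$$

By Lemma A.1, there is a fixed $M$ such that, for any $\delta>0$ and all small $h$,
$$
w\in\mathcal V':=\mathcal V+\{f:\|f\|_\gamma\le M,\ \|J^2f\|_\infty\le\delta\}.
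$$
This class is bounded and convex. For small $\delta$, uniform continuity of $\mathscr H_\Gamma$ shows that it satisfies the same criterion, with an arbitrarily small increase of $\chi$. Hence (2.2) holds on $\mathcal V'$ with the chosen $\vartheta$. Applying it to $w$ gives $\operatorname{Err}_h(v)^2\le C(\Delta^2+\Delta^{2\vartheta})\le C\Delta^{2\vartheta}$. ∎

### 4.4. Discrete stability

The additive term in (4.2) has to be avoided here, so we do not freeze $\mathscr H$. Instead we absorb $\Omega$ through the factor $R^{-2}$ in (4.9). The absorption must be pointwise, because the constant in (4.7) grows with $R$.

*Proof of Theorem 4.3.* Under (i), take $A$ and $\mathsf N$ from (2.4). Under (ii), let $V,V'$ be the layers of $v,v'\in\mathcal V$. As in [10], use the secant coefficient:
$$
A=\int_0^1\mathscr H_\Gamma\big(\cdot,\cdot,J^2(v'+s(v-v'))\big)\,ds,\qquad\mathsf N(t,x,j)=L_{\mathscr H}(|z|+|p|).
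$$
These fields satisfy (2.3) and have common ellipticity bounds and a common modulus of continuity. In both cases, the field of Lemma 4.7 satisfies, for $j<N$,
$$
|\Theta_j|\le L_{\mathscr H}(|F_j|+|f_j|),\qquad|\Theta_j-A(t_j,\cdot):\Gamma_j|\le\mathsf N(t_j,\cdot,F_j)+C|f_j|. \tag{4.19}
$$
For $j\ge N$, all of $\Theta_j,F_j,f_j$ vanish.

Put $\Xi'=\Xi+\sum_{j\in\mathcal J}\langle f_j\rangle$. The first inequality in (4.19) and (4.9) give
$$
\Omega\le C_R\Xi'+CR^{-2}\Omega+C|J^2w|.
$$
For all sufficiently large $R$, therefore,
$$
\Omega\le C_R\Xi'+C|J^2w|. \tag{4.20}
$$
Using the two bounds in (4.9) separately, we obtain for $j\in\mathcal J$
$$
\big(\psi_h*|F_j-J^2w(t,x)|\big)(x)\le C_R\langle F_j-c_j\rangle+|c_j-J^2w|\le C_R\Xi'+CR^{-2}|J^2w| .
$$

The operator $\mathsf M$ averages over points within parabolic distance $3\sqrt h$ of $(t,x)$. Apply it to the second inequality in (4.19). By (4.11) and the uniform continuity of $A$ and $q$,
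$$
|P_Aw|\le\mathsf N(t,x,J^2w)+(CR^{-2}+\delta_h)|J^2w|+C_R\Xi'\quad\text{a.e.},
$$
where $\delta_h\to0$ independently of the layers. We have $w\in\mathbb X_\nu$ and $w(T)=0$, so Lemma A.2 applies. Fixing $R$ large and then $h_0$ small gives $\|J^2w\|_\nu\le C\|\Xi'\|_\nu$.

Now $R$ is fixed. By (4.12) and (4.20),
$$
\|J^2w\|_h\le\|J^2w\|_\nu+\omega_h(J^2w)^{1/2}\le C\|\Xi'\|_\nu .
$$
By (4.10) and (4.20), $\|F\|_h\le C(\|J^2w\|_h+\|\Xi'\|_h)$. Estimates (4.7), (4.8) and (4.18) then yield
$$
\|J^2e\|_h\le C(\mathcal D+\|f\|_h)\le C\rho_h(V,V')+C\sqrt h\,\|J^2e\|_h .
$$
The last term is finite and is absorbed for small $h$.

For the value bound, write $\Theta_j=\mathscr H_j[V]-\mathscr H_j[V']$ also for $j=N$. Telescoping gives
$$
\begin{aligned}
(e_i+\varpi h\Theta_i)(X_i)={}&(e_N+\varpi h\Theta_N)(X_N)\\
&-\sum_{j=i}^{N-1}\Big[Z_j(V)-Z_j(V')+De_j\cdot\Delta X_j+\tfrac12D^2e_j:\Delta X_j^{\otimes2}-h\Theta_j\Big],
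\end{aligned}
$$
with the functions in the sum evaluated at $X_j$. Use the Itô isometry for the martingale part of $\sum_jDe_j\cdot\Delta X_j$, and Cauchy–Schwarz for the other sums. This bounds $\|e_i(X_i)\|_{L^2}$ by $C(\rho_h(V,V')+\|J^2e\|_h)$ and proves (4.3). ∎

### 4.5. The first-order bound

The residual of $u^\star$ has size $h^{3/2}$, but its leading term is odd in the increment. The next lemma shows that it is almost orthogonal to every change of residual caused by changing the layers.

**Lemma 4.8.** Assume the smoothness hypotheses of Theorem 4.4. For admissible $V$, set $e=V-u^\star$ and $\delta Z_i=Z_i(V)-Z_i(u^\star)$. Then
$$
|\mathbb E[Z_i(u^\star)\,\delta Z_i]|\le Ch^3\big(1+\min\{\mathcal I(\mu_{t_i}),h^{-1}\}\big)^{1/2}\big(h^{-1}\|\delta Z_i\|_{L^2}+\|J^2e_i\|_{L^2(\mu_{t_i})}\big). \tag{4.21}
$$

*Proof.* Taylor's formula shows that the layers of $u^\star$ are admissible. Put $\xi=\Delta X_i/\sqrt h$. Since $\mathscr H(\cdot,\cdot,J^2u^\star)=-u_t^\star$, it also gives
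$$
Z_i(u^\star)=h^{3/2}\Big(\tfrac16D^3u^\star[\xi,\xi,\xi]+(1-\varpi)Du_t^\star\cdot\xi\Big)+O_{L^2}(h^2),
$$
with derivatives taken at $(t_i,X_i)$. Cauchy–Schwarz proves (4.21) with $h^{-1}$ in place of the minimum. It also bounds the contribution of the remainder, so only the leading term needs further work.

*Reduction to Hermite weights.* Write $\Theta_j=\mathscr H_j[V]-\mathscr H_j[u^\star]$ and $U=e_{i+1}+\varpi h\Theta_{i+1}$. Then $\delta Z_i=z(X_i,X_{i+1})$, where $z(x,y)=U(y)-Q^x(y)$ and
$$
Q^x(y)=e_i(x)-(1-\varpi)h\Theta_i(x)+De_i(x)\cdot(y-x)+\tfrac12D^2e_i(x):(y-x)^{\otimes2}.
$$
Use the notation of Lemma A.3 with $s=t_i$, and set
$$
m(x)=h^{-1}\|z(x,Y^x)\|_{L^2}+|J^2e_i(x)|.
$$
The odd polynomial above is a finite sum of terms $c(X_i)\mathrm{He}_{\alpha,k}(X_i,\xi)$ with $|\alpha|\in\{0,2\}$. The coefficients $c$ are $C^1$, with $c$ and $Dc$ uniformly bounded. It suffices to prove
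$$
\big|\mathbb E[c(X_i)\mathrm{He}_{\alpha,k}(X_i,\xi)\,z(X_i,X_{i+1})]\big|\le Ch^{3/2}(1+\mathcal I(\mu_{t_i}))^{1/2}\|m\|_{L^2(\mu_{t_i})} \tag{4.22}
$$
when $\mathcal I(\mu_{t_i})<\infty$. With $Q^x$ fixed, both sides are continuous in $U\in L^2(\mu_{t_{i+1}})$. We may thus assume $U\in C_c^\infty$.

*Each weighted moment is almost a derivative.* Define the $C^1$ function
$$
\beta(x)=\begin{cases}\mathbb E\,\partial^\alpha U(Y^x),&|\alpha|=2,\\ h^{-1}\big(\mathbb EU(Y^x)-e_i(x)\big),&\alpha=0.\end{cases}
$$
We claim that
$$
|\beta(x)|+\big|\partial_k\beta(x)-h^{-3/2}\mathbb E[z(x,Y^x)\mathrm{He}_{\alpha,k}(x,\xi^x)]\big|\le Cm(x). \tag{4.23}
$$
Fix $x$ and write $U=\varphi+Q^x$ with $\varphi=z(x,\cdot)$. Keep these two functions fixed when differentiating with respect to the starting point.

If $|\alpha|=2$, then $\partial^\alpha Q^x$ is the constant $\partial^\alpha e_i(x)$. Lemma A.3 gives
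$$
\beta(x)=\partial^\alpha e_i(x)+h^{-1}\mathbb E[\varphi(Y^x)M_\alpha],\qquad\partial_k\beta(x)=h^{-3/2}\mathbb E[\varphi(Y^x)M_{\alpha,k}].
$$

If $\alpha=0$, the bounds $|\mathbb E(Y^x-x)|+\mathbb E|Y^x-x|^2\le Ch$ and $|\Theta_i|\le L_{\mathscr H}|J^2e_i|$ give $|\beta|\le Cm$. Moreover,
$$
h\,\partial_k\beta(x)=h^{-1/2}\mathbb E[\varphi(Y^x)M_{0,k}]+\mathbb E\big[\big(De_i(x)+D^2e_i(x)(Y^x-x)\big)\cdot\partial_kY^x\big]-\partial_ke_i(x).
$$
By (A.2), the last two terms together are $O(h|J^2e_i(x)|)$.

In both cases, replacing $M_{\alpha,k}$ by $\mathrm{He}_{\alpha,k}$ in the formula for $\partial_k\beta$ costs at most $Ch^{-1}\|\varphi(Y^x)\|_{L^2}\le Cm(x)$. This proves (4.23).

By (4.23), both $\beta$ and $\partial_k\beta$ lie in $L^2(\mu_{t_i})$. Spatial cutoffs therefore extend the inequality defining $\mathcal I(\mu_{t_i})$ to $c\beta$. Since $c\,\partial_k\beta=\partial_k(c\beta)-\beta\,\partial_kc$, we obtain (4.22). ∎

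*Proof of Theorem 4.4.* Put $\rho=\rho_h(V,u^\star)$. By (A.3),
$$
h\sum_{i<N}\big(1+\min\{\mathcal I(\mu_{t_i}),h^{-1}\}\big)\le C\ell_h .
$$
Lemma 4.8, Cauchy–Schwarz and Theorem 4.3 give
$$
\frac1h\sum_{i<N}|\mathbb E[Z_i(u^\star)\,\delta Z_i]|\le Ch\sqrt{\ell_h}\,(\rho+\|J^2e\|_h)\le Ch\sqrt{\ell_h}\,\rho .
$$
Since $u^\star(T)=g$, expanding the squares yields
$$
\mathcal L_h(V)-\mathcal L_h(u^\star)=\rho^2+\frac2{Th}\sum_{i<N}\mathbb E[Z_i(u^\star)\,\delta Z_i]\ge\tfrac12\rho^2-Ch^2\ell_h .
$$
A second application of Theorem 4.3 proves (4.4). The last assertion follows because the layers of $u^\star$ belong to $\mathcal C$. ∎

## 5. An exactly solvable example

Let $d=T=1$, $\varpi=0$ and $\mathscr H=\frac12\Gamma$. For $s_0\in\{0,1\}$, take $X_t=\widetilde W_{s_0+t}$, where $\widetilde W$ is a standard Brownian motion. Set
$$
u^\star(t,x)=x^3-3(s_0+t)x,\qquad g=u^\star(1).
$$
Theorem 4.4 applies under criterion (i). We have $\ell_h=\log N$ for $s_0=0$ and $\ell_h=1$ for $s_0=1$.

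**Proposition 5.1.** In both cases, $\mathcal L_h$ has a minimizer $V$ among admissible layers with $V_N=g$ such that
$$
\mathcal L_h(V)\asymp h,\qquad\|D^2(V-u^\star)\|_h\asymp h\sqrt{\ell_h}.
$$

*Proof.* Here
$$
Z_i(V)=V_{i+1}(X_{i+1})-V_i(X_i)-V_i'(X_i)\Delta X_i-\tfrac12V_i''(X_i)(\Delta X_i^2-h).
$$
Expand each $V_i$ in the Hermite polynomials of $\mu_{t_i}$. The components of degree $n$ contribute only to the $n$th Wiener chaos of $Z_i$. When $s_0=0$, the jet of $V_0$ at zero contributes only to chaoses of order at most two.

Since $g$ is a Hermite polynomial of degree three, orthogonality reduces the minimization to $V_i=\alpha_iu^\star(t_i)$ with $\alpha_N=1$. For these layers,
$$
Z_i=(\alpha_{i+1}-\alpha_i)\big(u^\star(t_{i+1},X_{i+1})-\eta_i\big)+\alpha_{i+1}\eta_i,\qquad\eta_i=\Delta X_i^3-3h\Delta X_i,
$$
and the two terms are orthogonal. With $n_i=s_0N+i$, this gives
$$
\mathcal L_h(V)=6h^2\sum_{i<N}\big[(n_{i+1}^3-1)(\alpha_{i+1}-\alpha_i)^2+\alpha_{i+1}^2\big].
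$$
This convex quadratic function is minimized when $\alpha_0=\alpha_1$ and
$$
(n_{i+1}^3-1)(\alpha_{i+1}-\alpha_i)=\sum_{j=1}^i\alpha_j,\qquad1\le i<N.
$$

Because $\alpha_N=1$, the solution of this recursion is positive and nondecreasing. Since $n_{i+1}^3-1\ge i^3$, it satisfies $\alpha_{i+1}\le(1+i^{-2})\alpha_i$ for $i\ge1$. Hence $c\le\alpha_i\le1$ with an absolute constant $c>0$, and $\mathcal L_h(V)\asymp h$. Furthermore,
$$
1-\alpha_i\ge c\sum_{k=i}^{N-1}\frac{k}{n_{k+1}^3}.
$$
For $1\le i\le N/2$, the right side is at least $c'/i$ if $s_0=0$, and at least $c'/N$ if $s_0=1$. Therefore
$$
\|D^2(V-u^\star)\|_h^2=36h\sum_{i<N}(s_0+ih)(1-\alpha_i)^2\ge c''h^2\ell_h .
$$
The upper bound is (4.4), since $\mathcal L_h(V)\le\mathcal L_h(u^\star)$. ∎

The minimal loss is of order $h$, so the bound (4.2) cannot detect the first-order rate. This explains the subtraction of $\mathcal L_h(u^\star)$ in (4.4).

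## 6. Conclusions

A small quadratic residual loss supplies the regularity that the budget in [16] was introduced to guarantee. Continuous stability therefore passes directly to the fitted layers. For smooth problems under criterion (i) or (ii), global minimization is first-order accurate on the grid, apart from a logarithm that is sharp for point starts.

The Hölder bound in criteria (ii) and (iii) remains, as part of the continuous stability hypothesis. For BR, we certify layers through their full local losses; we do not claim that small local excess losses suffice without a budget. All results concern population losses under exact sampling. Discretized sampling, the dependence of the constants on dimension, and training guarantees are not addressed.

## Appendix A. Remaining proofs and auxiliary lemmas

### A.1. Hölder bounds for the reconstruction

Let $S\varphi$ denote (4.5) with $U_j=\varphi(t_j)$.

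**Lemma A.1.** Suppose that $v$ and $\Theta$ are bounded in $C_b^{1+\gamma/2,2+\gamma}$ and $C_b^{\gamma/2,\gamma}$, respectively, on $[0,T+4h]\times\mathbb R^d$. Then $w=Sv+\varpi hS\Theta$ satisfies
$$
\|w\|_\gamma\le C,\qquad|J^2(w-v)|\le Ch^{\gamma/2},\qquad|w-v|+|D(w-v)|\le C\sqrt h .
$$

*Proof.* The operator $S$ preserves constants and uses only points within parabolic distance $C\sqrt h$. For $\varphi$ bounded in $C_b^{\gamma/2,\gamma}$, it follows that
$$
|S\varphi-\varphi|\le Ch^{\gamma/2},\qquad|\partial_t^mD^lS\varphi|\le Ch^{(\gamma-2m-l)/2}\quad(m\le2,\ 1\le m+l\le3).
$$
Any continuous $f$ with $|f-\varphi|+\sqrt h|Df|+h|f_t|\le Ch^{\gamma/2}$ is uniformly bounded in $C_b^{\gamma/2,\gamma}$. To see this, use the derivative bounds at distances below $\sqrt h$, and compare with $\varphi$ at larger distances.

Apply this observation to $J^2Sv=SJ^2v$ with $\varphi=J^2v$, and to $hJ^2S\Theta$ and $h\partial_tS\Theta$ with $\varphi=0$. It also applies to $\partial_tSv$ with $\varphi=v_t$, because by (4.6) this function interpolates local averages of $v_t$ linearly in time. This proves the first two bounds. The third follows because bounded $v_t$, $Dv$ and $D^2v$ make $v$ and $Dv$ Lipschitz for the parabolic distance. ∎

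### A.2. A uniform linear estimate

**Lemma A.2.** Take $A,\mathsf N$ as in criterion (i). Alternatively, let $L_2=0$ and let $A$ range over fields with common ellipticity bounds, a common modulus of continuity, and (2.3) for fixed $\mathcal K$ and $\chi<1$. There is $C_{\rm lin}$, independent of $A$ in the second case, such that every $w\in\mathbb X_\nu$ with
$$
w(T)=0,\qquad|P_Aw|\le\mathsf N(t,x,J^2w)+\Psi
$$
satisfies $\|J^2w\|_\nu\le C_{\rm lin}\|\Psi\|_\nu$.

*Proof.* In the first case, fix $\kappa$ with $\varrho=\sum_{l=0}^2L_lC_l(\kappa)<1$. Then $(1-\varrho)\|P_Aw\|_{\kappa,\nu}\le\|\Psi\|_{\kappa,\nu}$, and the conclusion follows. In the second case take $q=I$. The same argument applies once we show that, as $\kappa\to\infty$, the gain $C_2(\kappa)$ stays bounded and $C_0(\kappa),C_1(\kappa)\to0$, uniformly in $A$.

We first claim that there is $n_0$ such that
$$
\|D^2w\|_{\kappa,\nu}\le n_0\|P_Aw\|_{\kappa,\nu}
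$$
for all $\kappa\ge n_0$, all $A$ in the family, and all $w$ with $w(T)=0$ whose spatial support lies in a unit ball. Otherwise, for each $n$ there is a counterexample $(\kappa_n,A_n,w_n)$ with a ball centered at $x_n$. After passing to a subsequence, one of two cases occurs.

- The centers are bounded. By Arzelà–Ascoli we may assume that $A_n$ converges locally uniformly, and we let $A_*$ be the limit.
- The centers are at mutual distances greater than four. Choose $\eta\in C_c^\infty(B(0,2);[0,1])$ equal to one on $B(0,1)$, and set $A_*=A_1+\sum_n\eta(\cdot-x_n)(A_n-A_1)$.

In both cases, $A_*$ is bounded, uniformly elliptic, uniformly continuous and satisfies (2.3). Also, $A_*-A_n\to0$ uniformly on the support of $w_n$. Hence the gains $C_2(\kappa_n)$ of $A_*$ tend to infinity, which contradicts $K_{A_*}<\infty$.

A spatial partition of unity at unit scale now gives, for all $w\in\mathbb X_\nu$ with $w(T)=0$ and all $\kappa\ge n_0$,
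$$
\|D^2w\|_{\kappa,\nu}\le C\big(\|P_Aw\|_{\kappa,\nu}+\|w\|_{\kappa,\nu}+\|Dw\|_{\kappa,\nu}\big).
$$
Since $K_{a/2}<\infty$, there is $\delta(\kappa)\to0$ such that
$$
\|w\|_{\kappa,\nu}+\|Dw\|_{\kappa,\nu}\le\delta(\kappa)\|P_{a/2}w\|_{\kappa,\nu}\le\delta(\kappa)\big(\|P_Aw\|_{\kappa,\nu}+C\|D^2w\|_{\kappa,\nu}\big).
$$
Combining these two inequalities proves the required uniform bounds. ∎

### A.3. Short-time integration by parts

Assume that $a,b$ have bounded spatial derivatives of every order. For $0\le s<s+h\le T$, let $Y^x$ be the value at time $s+h$ of the diffusion started from $x$ at time $s$. Put $\xi^x=(Y^x-x)/\sqrt h$. With $\mathsf g_x$ the density of $\mathrm N(0,a(s,x))$, define
$$
\mathrm{He}_{\alpha,k}(x,\xi)=(-1)^{|\alpha|+1}\,\partial_{\xi_k}\partial_\xi^\alpha\mathsf g_x(\xi)/\mathsf g_x(\xi).
$$
The following is a rescaled form of the standard Malliavin integration by parts formula.

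**Lemma A.3.** For $|\alpha|\le2$ there are random variables $M_\alpha,M_{\alpha,k}$, depending on $(s,h,x)$, such that
$$
\mathbb E\,\partial^\alpha\varphi(Y^x)=h^{-|\alpha|/2}\mathbb E[\varphi(Y^x)M_\alpha],\qquad
\partial_{x_k}\mathbb E\,\partial^\alpha\varphi(Y^x)=h^{-(|\alpha|+1)/2}\mathbb E[\varphi(Y^x)M_{\alpha,k}] \tag{A.1}
$$
for all smooth $\varphi$ whose derivatives grow polynomially. Uniformly in $(s,h,x)$,
$$
\begin{gathered}
\|M_\alpha\|_{L^2}\le C,\qquad\|M_{\alpha,k}-\mathrm{He}_{\alpha,k}(x,\xi^x)\|_{L^2}\le C\sqrt h,\\
\|D_xY^x-I\|_{L^2}\le C\sqrt h,\qquad|\mathbb ED_xY^x-I|\le Ch .
\end{gathered} \tag{A.2}
$$
Moreover,
$$
\mathcal I(\mu_t)\le C\min\{t^{-1},\,1+\mathcal I(\mu_0)\},\qquad0<t\le T. \tag{A.3}
$$

*Proof.* Put $\widetilde W_r=(W_{s+hr}-W_s)/\sqrt h$. Then $\xi^x=\xi_1$, where $\xi_0=0$ and
$$
d\xi_r=\sqrt h\,b(s+hr,x+\sqrt h\,\xi_r)\,dr+\sigma(s+hr,x+\sqrt h\,\xi_r)\,d\widetilde W_r .
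$$
The coefficients differ from $(0,\sigma(s,x))$ by at most $C\sqrt h(1+|\xi_r|)$, and all their derivatives in $\xi$ are $O(\sqrt h)$. The Jacobian $D_xY^x$ is the endpoint of a linear equation with drift coefficient $O(h)$ and diffusion coefficient $O(\sqrt h)$. This proves the second line of (A.2).

Apply the Burkholder–Davis–Gundy and Gronwall inequalities to the equations for the Malliavin derivatives [12, Section 2.2]. They show that $\xi^x-\sigma(s,x)\widetilde W_1$ and $D_xY^x-I$ are $O(\sqrt h)$ in every Malliavin Sobolev space $\mathbb D^{m,p}$. The Malliavin matrix of $\xi^x$ is $\Sigma=\int_0^1K_r\,a(s+hr,x+\sqrt h\,\xi_r)K_r^\top dr$, where $K_r$ is the derivative of the flow from time $r$ to time $1$. Ellipticity and the moment bounds for $K_r^{-1}$ bound $\Sigma^{-1}$ uniformly in every $L^p$.

Let $\mathbf D$ be the Malliavin derivative and $\boldsymbol\delta$ its adjoint. By [12, Proposition 2.1.4],
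$$
\mathbb E[G\,\partial_l\phi(\xi^x)]=\mathbb E[\phi(\xi^x)\mathsf W_l(G)],\qquad\mathsf W_l(G)=\boldsymbol\delta\Big(G\sum_n(\Sigma^{-1})_{ln}\mathbf D\xi^x_n\Big).
$$
Iterating this formula, starting from $G=1$ or from the entries of $D_xY^x$, gives (A.1).

The operator $\boldsymbol\delta$ is continuous from $\mathbb D^{m+1,p}$ to $\mathbb D^{m,p}$ [12, Proposition 1.5.7]. With Hölder's inequality, this bounds the weights. It also shows that replacing $(\xi^x,D_xY^x)$ by $(\sigma(s,x)\widetilde W_1,I)$ changes them by $O(\sqrt h)$ in $L^2$. After this replacement, $\mathsf W_l$ acts on functions of $\xi$ as $(a(s,x)^{-1}\xi)_l-\partial_l$, which generates the Hermite polynomials. This proves the first line of (A.2).

For (A.3), take $(s,h)=(0,t)$. The first formula in (A.1) with $|\alpha|=1$, integrated against $\mu_0$, gives $\mathcal I(\mu_t)\le C/t$. If $\mathcal I(\mu_0)<\infty$, put $K=(D_xY^x)^{-1}$ and write
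$$
(\partial_k\varphi)(Y^x)=\sum_l\partial_{x_l}\big[\varphi(Y^x)K_{lk}\big]-\varphi(Y^x)\sum_l\partial_{x_l}K_{lk}.
$$
Both $K$ and $D_xK$ are bounded in $L^2$, uniformly in $x$. Take expectations, integrate against $\mu_0$, and use the definition of $\mathcal I(\mu_0)$. This gives $\mathcal I(\mu_t)\le C(1+\mathcal I(\mu_0))$. ∎

## References

[1] D. G. Aronson, *Non-negative solutions of linear parabolic equations*, Ann. Scuola Norm. Sup. Pisa, 22 (1968).

[2] V. Bally and D. Talay, *The law of the Euler scheme for stochastic differential equations I*, Probab. Theory Related Fields, 104 (1996).

[3] C. Beck, W. E and A. Jentzen, *Machine learning approximation algorithms for high-dimensional fully nonlinear partial differential equations and second-order backward stochastic differential equations*, J. Nonlinear Sci., 29 (2019).

[4] C. Bender and J. Steiner, *A posteriori estimates for backward SDEs*, SIAM/ASA J. Uncertain. Quantif., 1 (2013).

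[5] S. Campanato, *Proprietà di una famiglia di spazi funzionali*, Ann. Scuola Norm. Sup. Pisa, 18 (1964).

[6] A. Fahim, N. Touzi and X. Warin, *A probabilistic numerical method for fully nonlinear parabolic PDEs*, Ann. Appl. Probab., 21 (2011).

[7] J. Han and J. Long, *Convergence of the deep BSDE method for coupled FBSDEs*, Probab. Uncertain. Quant. Risk, 5 (2020).

[8] C. Huré, H. Pham and X. Warin, *Deep backward schemes for high-dimensional nonlinear PDEs*, Math. Comp., 89 (2020).

[9] Y. Jia, D. Ouyang, H. Pham and X. Y. Zhou, *A zeroth-order deep learning method for fully nonlinear parabolic partial differential equations with unknown coefficients*, arXiv:2606.24999, 2026.

[10] J. Long and Z. Zhao, *Optimal weighted $L^2$ Hessian estimates for parabolic equations under general diffusion marginals*, arXiv:2608.16119, 2026.

[11] C. Makridakis and R. H. Nochetto, *A posteriori error analysis for higher order dissipative methods for evolution problems*, Numer. Math., 104 (2006).

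[12] D. Nualart, *The Malliavin Calculus and Related Topics*, 2nd ed., Springer, 2006.

[13] H. Pham, X. Warin and M. Germain, *Neural networks-based backward scheme for fully nonlinear PDEs*, SN Partial Differ. Equ. Appl., 2 (2021).

[14] C. Reisinger, W. Stockinger and Y. Zhang, *A posteriori error estimates for fully coupled McKean–Vlasov forward-backward SDEs*, arXiv:2007.07731, 2020.

[15] H. Whitney, *Analytic extensions of differentiable functions defined in closed sets*, Trans. Amer. Math. Soc., 36 (1934).

[16] Z. Zhao and J. Long, *Deep stochastic residual methods for fully nonlinear parabolic equations*, arXiv:2607.16730, 2026.
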